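# OPERATOR DUALITY AND OPTIMALITY CONDITIONS IN CONCAVE MAXIMIZATION WITHOUT LATTICE OR COMPACTNESS ASSUMPTIONS

Claude

*Autonomous unpublished manuscript*

Let a vector space $Y$ be ordered by a pointed, generating, algebraically closed cone, and let $\eta$ be a strictly positive functional on $Y$. We consider concave operators $F$ with values in $Y$ whose domain has nonempty intrinsic core. In Section 2 it is proved that $\partial(\eta\circ F)=\eta\circ\partial F$ for all such $F$, at all points of the domain, if and only if $\eta$ satisfies the monotone convergence theorem for sequences. This gives necessary and sufficient conditions for a Lagrange duality written with order inequalities. Section 3 contains the corresponding Kuhn-Tucker-Lagrange conditions. It also shows that, for other weights, the formula can fail even for everywhere defined $F$.

## 0. INTRODUCTION

The Lagrangian of a vector program can be bounded in two senses. One may ask that none of its values exceed a given vector, or that all of them lie below it. Tran Quoc Chien [1] built a duality theory of the first kind in vector spaces without topology. There the objective $F$ is scalarized by a weight $\eta$, and the scalar multiplier $\xi$ is turned back into an operator $L$ by solving $\xi=\eta\circ L$. Solvability of this equation is condition (C) of [1]. A theory of the second kind gives much more information, but in its usual form it is tied to order complete vector lattices (To [2], Nehse [3]).

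The two kinds are connected by the analogue of condition (C) for the objective:

$$\partial(\eta\circ F)(x^*)=\eta\circ\partial F(x^*).\tag{0.1}$$

Suppose that (0.1) holds and $x^*$ maximizes $\eta\circ F$. Then there is a linear operator $T$ with $\eta\circ T=0$ such that $F-T$ attains its *greatest* value at $x^*$. Lindahl prices (Foley [4]) and nonanticipativity multipliers (Rockafellar, Wets [5]) are operators of this type. Formula (0.1) is also what is needed to write the optimality conditions of [1] with supergradients of $F$ itself. Under the name of regular subdifferentiability it is often simply assumed (see El Maghri, Laghdir [6]).

The proofs of (0.1) known to us use one of two hypotheses. The first is that $Y$ is an order complete lattice and $\eta$ is order continuous (Strassen [7], Levin [8], Kusraev, Kutateladze [9]). The second is compactness of order intervals in a weak topology (Valadier [10], Zowe [11], Borwein [12]). Under monotone completeness assumptions, the method of Fel'dman [13] (see also Borwein [14], Németh [15]) supplies enough supergradients at core points to make the right side of (0.1) dense in the left side. It does not show that a prescribed functional, such as zero, is attained.

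We prove that neither hypothesis is needed. For a strictly positive $\eta$, formula (0.1) holds at all points of all domains with nonempty intrinsic core exactly when $Y$ is complete in the base norm defined by $\eta$ and the cone is closed in that norm (Theorem 2.2). In particular, it holds in every Banach space with a closed generating cone, for every weight interior to the dual cone. Nothing is assumed about the space of decisions.

The proof splits each scalar majorant into two parts and averages the parts with respect to a maximal measure. The largest possible part is upper semicontinuous in the weight and the smallest is lower semicontinuous. They coincide almost everywhere, so their common average is continuous. This continuity places the resulting operator in $Y$ instead of its bidual.

Section 1 collects the notions and classical results that are used.

## 1. NOTATIONS AND PRELIMINARIES

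All spaces are real. As in [1], $E^*$ is the algebraic dual of $E$, and $\operatorname{cor}$, $\operatorname{icr}$ and $\operatorname{lin}$ denote the core, the intrinsic core and the linear access of a set. Throughout, $Y\ne\{0\}$ is ordered by a convex cone $Y_+$ with

$$Y_+\cap(-Y_+)=\{0\},\qquad \operatorname{lin}(Y_+)=Y_+,\qquad Y_+-Y_+=Y .$$

The last assumption is weaker than the assumption $\operatorname{cor}(Y_+)\neq\emptyset$ of [1]. We write $a\leqq b$ for $b-a\in Y_+$. The cone of nonnegative functionals is $Y_+^*$. A functional is *positive* if it is strictly positive on $Y_+\setminus\{0\}$.

Let $D$ be a convex subset of a vector space $X$, let $F:D\to Y$ be concave, and let $x^*\in D$. The *superdifferential* of $F$ at $x^*$ is

$$\partial F(x^*)=\{T:X\to Y\text{ linear}\mid F(x)-F(x^*)\leqq T(x-x^*)\ \ \forall x\in D\}.$$

Given $\eta\in Y_+^*\setminus\{0\}$, we fix $e\in Y_+$ with $\langle\eta,e\rangle=1$ and put

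$$\|y\|_\eta=\inf\{\langle\eta,w\rangle\mid -w\leqq y\leqq w\},\qquad I=\{\zeta\in Y_+^*\mid\eta-\zeta\in Y_+^*\}.$$

Then $\|\cdot\|_\eta$ is a seminorm which equals $\eta$ on $Y_+$. Writing $y=\frac12(w+y)-\frac12(w-y)$, one sees that its dual unit ball is $2I-\eta$. The set $I$ is convex, and it is compact in the topology of pointwise convergence on $Y$.

Let $Y_\eta$ be the Hausdorff completion of $(Y,\|\cdot\|_\eta)$, ordered by the closure of the image of $Y_+$. We use the same symbols for points of $Y$ and their images, and for elements of $I$ and their extensions. The continuous nonnegative functionals on $Y_\eta$ are the nonnegative multiples of elements of $I$. Hence, for $y\in Y_\eta$,

$$y\geqq0\iff\langle\zeta,y\rangle\geqq0\quad\forall\zeta\in I.\tag{1.1}$$

We need three classical results. The first two are standard consequences of the algebraic separation theorem (see Holmes [16]).

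**Theorem 1.1.** (Sandwich theorem.) Let $D\subset D'\subset X$ be convex sets with $D\cap\operatorname{icr}(D')\ne\emptyset$. Let $f:D'\to R$ be concave, $g:D\to R$ convex, and $f\leqq g$ on $D$. Then there is an affine $h:X\to R$ with $f\leqq h$ on $D'$ and $h\leqq g$ on $D$.

**Theorem 1.2.** (Multiplier rule.) Let $Z$ be ordered by a convex cone $Z_+$. Let $f:D\to R$ and $G:D\to Z$ be concave, with $G(\bar x)\in\operatorname{cor}(Z_+)$ for some $\bar x\in D$. If $\alpha=\sup\{f(x)\mid x\in D,\ G(x)\geqq0\}$ is finite, there is $\xi\in Z_+^*$ with $f+\xi\circ G\leqq\alpha$ on $D$.

**Theorem 1.3.** (See Alfsen [17], Chapter I, §§ 1 and 4.) Let $B$ be a compact convex subset of a Hausdorff locally convex space.

(i) Every continuous affine function on $B$ is a uniform limit of functions $l+\text{const}$, with $l$ a continuous linear functional.

(ii) (Choquet, Bishop, de Leeuw, Mokobodzki.) Every point of $B$ is the barycenter of a Radon probability measure $\mu$ such that, for each continuous $g:B\to R$, one has $\hat g=g$ $\mu$-almost everywhere. Here $\hat g$ is the infimum of the continuous affine majorants of $g$.

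**Lemma 1.1.** Let $\tau:I\to R$ be continuous and affine, with $\tau(0)=0$. Then there is a unique $y\in Y_\eta$ with $\tau(\zeta)=\langle\zeta,y\rangle$ for all $\zeta\in I$.

*Proof.* By Theorem 1.3 (i), and since $\tau(0)=0$, the function $\tau$ is a uniform limit of functions $\langle\cdot,y_n\rangle$ with $y_n\in Y$. The description of the dual ball gives $\|y\|_\eta\leqq3\sup_{\zeta\in I}|\langle\zeta,y\rangle|$ on $Y_\eta$. Thus $(y_n)$ is a Cauchy sequence, and its limit is the only point representing $\tau$. □

For a positive $\eta$ we introduce the following *Levi condition*.

**(L)** Every sequence $y_0\leqq y_1\leqq\cdots$ in $Y$ with $\sup_n\langle\eta,y_n\rangle<\infty$ has an upper bound $y\in Y$ with $\langle\eta,y\rangle=\sup_n\langle\eta,y_n\rangle$.

The next lemma belongs to the standard theory of base norm spaces (cf. [17], Chapter II). We include the proof.

**Lemma 1.2.** Condition (L) holds if and only if $\|\cdot\|_\eta$ is a complete norm in which $Y_+$ is closed, that is, $Y=Y_\eta$ as ordered spaces.

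*Proof.* Let $Y=Y_\eta$. A sequence as in (L) is a Cauchy sequence, and its limit is the required bound.

Conversely, assume (L) and let $y$ lie in the closure of $Y_+$. There are $w_k\in Y_+$ with $y+w_k\geqq0$ and $\langle\eta,w_k\rangle\leqq4^{-k}$. The partial sums of $\sum2^kw_k$ have an upper bound $w$. Then $y+2^{-k}w\geqq0$ for all $k$, so $y\in\operatorname{lin}(Y_+)=Y_+$. Thus $Y_+$ is closed. If $\|y\|_\eta=0$, it follows that $\pm y\in Y_+$, so $y=0$.

An absolutely convergent series is the difference of two absolutely convergent series with terms in $Y_+$. Let $y_n$ be the partial sums of one of them and let $y$ be given by (L). Then $\|y-y_n\|_\eta=\langle\eta,y-y_n\rangle\to0$. Hence $Y$ is complete. □

**Remark 1.1.** Let $Y$ be a Banach space and let $Y_+$ be closed. Then (L) holds exactly when $\eta$ is *uniformly positive*, that is, $\langle\eta,y\rangle\geqq\gamma\|y\|$ on $Y_+$ for some $\gamma>0$. These are the interior points of the dual cone.

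Indeed, by the Krein-Šmulian theorem on generating cones, $\eta$ and $\|\cdot\|_\eta$ are continuous. If (L) holds, the two norms are equivalent by the open mapping theorem. If $\eta$ is uniformly positive, the sequences in (L) converge in norm.

**Remark 1.2.** Take any Banach space $E$, and let $Y=R\times E$, $Y_+=\{(t,z)\mid\|z\|\leqq t\}$ and $\langle\eta,(t,z)\rangle=t$. Then (L) holds. For $E=c_0$ with unit vectors $e_n$, the order intervals $[(-\frac12,e_n),(\frac12,e_n)]$ have the finite intersection property and no common point. So there is no Hausdorff topology in which the order intervals of this space are compact.

Finally, let $Z$ be ordered by a convex cone with $\operatorname{cor}(Z_+)\neq\emptyset$. We study the program

$$\text{(P)}\qquad F(x)\to\max,\qquad x\in D\ \&\ G(x)\geqq0 .$$

Here $D\subset D'\subset X$ are convex, $D\cap\operatorname{icr}(D')\neq\emptyset$, and $F:D'\to Y$, $G:D'\to Z$ are concave. This covers the setting of [1], where $D'=\operatorname{icr}(D')$. *Slater's condition* means that $G(\bar x)\in\operatorname{cor}(Z_+)$ for some $\bar x\in D$.

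A feasible point which maximizes $\eta\circ F$ over the feasible set is called *$\eta$-maximal*. The proper maximal solutions of [1] are the points that are $\eta$-maximal for some positive $\eta$.

## 2. DUALITY

We begin with a result valid for every nonzero nonnegative weight.

**Theorem 2.1.** (Lifting Principle.) Let $\eta\in Y_+^*\setminus\{0\}$. Let $D\subset X$ be convex with $\operatorname{icr}(D)\ne\emptyset$, and let $F:D\to Y$ be concave. If $h:X\to R$ is affine and $\eta\circ F\leqq h$ on $D$, then there is an affine operator $A:X\to Y_\eta$ with

$$F\leqq A\ \text{ on }D,\qquad \eta\circ A=h .$$

*Proof.* It is enough to construct $A$ on the affine hull of $D$. Indeed, any affine extension $A'$ to $X$ can then be replaced by $A'+(h-\eta\circ A')e$. After translations we may therefore assume that $0\in\operatorname{cor}(D)$ and $F(0)=0$.

*Step 1. A compact set of majorants.* Let $\mathscr A$ be the space of real affine functions on $X$, with the topology of pointwise convergence. Suppose that

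$$a\in\mathscr A,\qquad a(0)\leqq1,\qquad a\geqq s\,\zeta\circ F\text{ on }D\ \text{ for some }s\in[0,1],\ \zeta\in I.\tag{2.1}$$

Then $a(0)\geqq0$. Given $x\in X$, choose $\delta>0$ with $\pm\delta x\in D$. Evaluation at these two points gives

$$\delta\,|a(x)-a(0)|\leqq1+\max_\pm\|F(\pm\delta x)\|_\eta .$$

By Tychonoff's theorem, the functions satisfying (2.1) form a relatively compact subset of $\mathscr A$. Put

$$K=\{(c,s)\in\mathscr A\times[0,\infty)\mid c\geqq s\,\eta\circ F\text{ on }D\},\qquad B=\{(c,s)\in K\mid s+c(0)=1\}.$$

Then $K$ is a convex cone on which $c(0)\geqq0$, and $B$ is compact and convex.

Apply Theorem 1.3 (ii) to the point $(h,1)/(1+h(0))$ of $B$, and multiply the measure by $1+h(0)$. We obtain a Radon measure $\mu$ on $B$ such that $\hat g=g$ almost everywhere for each continuous $g$, and

$$\int_Bs\,d\mu=1,\qquad\int_Bc(x)\,d\mu=h(x)\quad\forall x\in X.\tag{2.2}$$

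*Step 2. Splittings.* For $k=(c,s)\in B$ and $\zeta\in I$ define

$$S(k,\zeta)=\{a\in\mathscr A\mid a\geqq s\,\zeta\circ F\ \text{ and }\ c-a\geqq s\,(\eta-\zeta)\circ F\ \text{ on }D\}.$$

This set is nonempty by Theorem 1.1, applied to the concave function $s\,\zeta\circ F$ and the convex function $c-s(\eta-\zeta)\circ F$. Its elements satisfy $a(0)\leqq c(0)\leqq1$, and hence (2.1). The set of all triples $(k,\zeta,a)$ with $a\in S(k,\zeta)$ is closed, so it is compact. Put

$$\varphi_x(k,\zeta)=\max_{a\in S(k,\zeta)}a(x),\qquad\psi_x(k,\zeta)=\min_{a\in S(k,\zeta)}a(x).$$

These functions have three properties.

(i) They are bounded on $B\times I$. By compactness of the set of triples, $\varphi_x$ is upper and $\psi_x$ is lower semicontinuous on $B\times I$.

(ii) For fixed $k$ and $x$, the function $\varphi_x$ is concave and $\psi_x$ is convex in $\zeta$. This holds because the inequalities defining $S(k,\zeta)$ are affine in $(\zeta,a)$.

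(iii) For fixed $k$ and $\zeta$, the function $\varphi_x$ is convex and $\psi_x$ is concave in $x$.

*Step 3. Uniqueness almost everywhere.* Let $B_+=\{(c,s)\in B\mid s>0\}$. Fix $x\in X$ and consider the continuous, positively homogeneous function

$$g(c,s)=\sqrt{s^2+c(x)^2}.$$

We assert that

$$k\in B_+,\quad\hat g(k)=g(k)\quad\Longrightarrow\quad\varphi_x(k,\zeta)=\psi_x(k,\zeta)\quad\forall\zeta\in I.\tag{2.3}$$

Let $k=(c,s)$, let $a,a'\in S(k,\zeta)$, and put $d=a-a'$. Since $c+d=a+(c-a')$ and $c-d=a'+(c-a)$, the points $k_\pm=(c\pm d,s)$ belong to $K$. The numbers $\lambda_\pm=s+c(0)\pm d(0)$ are at least $s>0$, and their sum is $2$. Thus $k$ is the convex combination of the points $k_\pm/\lambda_\pm\in B$ with coefficients $\lambda_\pm/2$. It follows that

$$\hat g(k)\geqq\tfrac12g(k_+)+\tfrac12g(k_-).$$

The function $t\mapsto\sqrt{s^2+t^2}$ is strictly convex. So the right side exceeds $g(k)$ unless $d(x)=0$, which proves (2.3).

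*Step 4. Averaging.* Let $\nu$ be the Radon measure on $B$ given by $\nu(U)=\mu(U\cap B_+)$. By (2.3), for all $x\in X$ and $\zeta\in I$ we may define

$$\tau_x(\zeta)=\int\varphi_x(k,\zeta)\,d\nu(k)=\int\psi_x(k,\zeta)\,d\nu(k).\tag{2.4}$$

By (ii) and (iii), $\tau_x(\zeta)$ is affine in $\zeta$ and affine in $x$.

It is also continuous in $\zeta$. By (i), $\varphi_x$ is the pointwise infimum of the downward directed family of its continuous majorants $f$ on $B\times I$. As $\nu$ is a Radon measure,

$$\tau_x(\zeta)=\inf_f\int f(k,\zeta)\,d\nu(k).$$

Each integral on the right is continuous in $\zeta$, because $B$ is compact. Hence $\tau_x$ is upper semicontinuous. The second expression in (2.4) shows in the same way that $\tau_x$ is lower semicontinuous.

We have $0\in S(k,0)$ and $c\in S(k,\eta)$. Together with (2.4) this gives

$$\tau_x(0)=0,\qquad\tau_x(\eta)=\int_{B_+}c(x)\,d\mu .$$

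By Lemma 1.1 there is an affine operator $A_1:X\to Y_\eta$ with $\langle\zeta,A_1(x)\rangle=\tau_x(\zeta)$. For $x\in D$, the definition of $S(k,\zeta)$ and (2.2) yield

$$\tau_x(\zeta)\geqq\langle\zeta,F(x)\rangle\int_{B_+}s\,d\mu=\langle\zeta,F(x)\rangle .$$

So $A_1\geqq F$ on $D$, by (1.1). Finally, the affine function

$$h_0(x)=h(x)-\langle\eta,A_1(x)\rangle=\int_{B\setminus B_+}c(x)\,d\mu$$

is nonnegative on $D$, since $c\geqq0$ on $D$ whenever $(c,0)\in B$. The operator $A=A_1+h_0e$ has the required properties. □

**Remark 2.1.** Step 3 combines two classical ideas. An extreme point of a sum of convex sets has only one decomposition, and strictly convex functions detect non-extreme points, as in the usual proof of Choquet's theorem. The exceptional null set depends on $x$, but only the integrals (2.4) are used afterwards. For this reason no separability or measurable selection is required.

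**Theorem 2.2.** Let $\eta$ be positive. The following statements are equivalent. In (b)–(d), $F$ ranges over all concave operators with values in $Y$ whose domain $D$ is a convex subset of some vector space $X$ with $\operatorname{icr}(D)\neq\emptyset$.

(a) Condition (L) holds.

(b) Every affine majorant of $\eta\circ F$ equals $\eta\circ A$ for some affine majorant $A:X\to Y$ of $F$.

(c) $\partial(\eta\circ F)(x^*)=\eta\circ\partial F(x^*)$ for every $x^*\in D$.

(d) If $x^*$ maximizes $\eta\circ F$ on $D$, there is a linear $T:X\to Y$ with $\eta\circ T=0$ and

$$F(x)-Tx\leqq F(x^*)-Tx^*\quad\forall x\in D.$$

*Proof.* (a) ⇒ (b) follows from Theorem 2.1 and Lemma 1.2.

(b) ⇒ (c). The inclusion $\supset$ is clear. Given $l\in\partial(\eta\circ F)(x^*)$, apply (b) to $h(x)=\langle\eta,F(x^*)\rangle+l(x-x^*)$. The vector $A(x^*)-F(x^*)$ lies in $Y_+\cap\ker\eta=\{0\}$. Hence the linear part $T$ of $A$ belongs to $\partial F(x^*)$, and $\eta\circ T=l$.

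(c) ⇒ (d). Apply (c) to the zero functional.

(d) ⇒ (a). Let $(y_n)$ be as in (L). Put $w_k=y_k-y_{k-1}$ and $\sigma=\sum_{k\geqq1}\langle\eta,w_k\rangle$. Let $X$ consist of the pairs $(s,v)$, where $s$ is real and $v$ is a finitely supported sequence. On $D=\{s\geqq0\}$ define

$$F(s,v)=\sum_k\min(v_k,s)\,w_k-s\sigma e .$$

The sum is finite, $F$ is concave, and $\eta\circ F\leqq0=\langle\eta,F(0)\rangle$. By (d) there is a linear $T$ with $\eta\circ T=0$ and $T\geqq F$ on $D$.

For $v\geqq0$ we have $T(0,v)\geqq F(0,v)=0$, so $T(0,v)=0$ by positivity of $\eta$. Taking $s=1$ and $v=(1,\dots,1,0,\dots)$ with $n$ ones, we obtain

$$T(1,0)\geqq y_n-y_0-\sigma e .$$

Thus $y=y_0+\sigma e+T(1,0)$ is the bound required in (L). □

The theorem has a consequence for Banach spaces without order. Following Veselý and Zajíček [18], a function $q:D\to R$ *controls* a map $r:D\to E$ if $q+f\circ r$ is convex for every functional $f$ of norm at most one.

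**Corollary.** Let $E$ be a Banach space, let $\operatorname{icr}(D)\neq\emptyset$, and let $q\geqq0$ control $r:D\to E$. Then there is an affine $a:X\to E$ with $\|r(x)-a(x)\|\leqq q(x)$ for all $x\in D$.

*Proof.* In the space of Remark 1.2, apply (b) to $F=-(q,r)$ and the majorant $0$. □

Estimates of this form for additive maps, under assumptions such as reflexivity of $E$, go back to Ger [19].

We return to program (P). As in [1], let $\mathscr L$ be a set of nonnegative linear operators from $Z$ to $Y$. For a positive $\eta$ consider the program

$$(\mathrm D_{\mathscr L,\eta})\qquad\begin{gathered}\langle\eta,y\rangle\to\min,\\ y\in Y,\quad L\in\mathscr L,\quad T:X\to Y\text{ linear},\quad\eta\circ T=0,\\ F(x)+LG(x)\leqq y+Tx\quad\forall x\in D.\end{gathered}$$

The last constraint is an order inequality, linear in $(y,L,T)$. It implies the constraint used in [1], namely that $F(x)+LG(x)-y\notin Y_+\setminus\{0\}$ for all $x\in D$. Applying $\eta$ to it, we also get

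**Theorem 2.3.** (Weak Duality Principle.) If $x$ is feasible for (P) and $(y,L,T)$ is feasible for $(\mathrm D_{\mathscr L,\eta})$, then $\langle\eta,F(x)\rangle\leqq\langle\eta,y\rangle$.

**Theorem 2.4.** (Strong Duality Principle.) Fix $Y$, $Z$, $\mathscr L$ and a positive $\eta$. The following statements are equivalent.

(a) For every program (P) which satisfies Slater's condition and for which the supremum $\alpha$ of $\eta\circ F$ over the feasible set is finite, $(\mathrm D_{\mathscr L,\eta})$ has a feasible point with $\langle\eta,y\rangle=\alpha$.

(b) Condition (L) holds and $\eta\circ\mathscr L=Z_+^*$.

If $(y,L,T)$ is a point as in (a), then every $\eta$-maximal $x^*$ satisfies $LG(x^*)=0$ and

$$F(x)+LG(x)-Tx\leqq F(x^*)-Tx^*=y\quad\forall x\in D.\tag{2.5}$$

*Proof.* We start with the last assertion. We have

$$F(x^*)\leqq F(x^*)+LG(x^*)\leqq y+Tx^*,$$

and $\eta$ takes the value $\alpha$ at both ends. Since $\eta$ is positive, both inequalities are equalities.

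(b) ⇒ (a). Take $\xi$ from Theorem 1.2 for $f=\eta\circ F$, and $L\in\mathscr L$ with $\eta\circ L=\xi$. The operator $H=F+LG$ is concave on $D'$, and $\eta\circ H\leqq\alpha$ on $D$. Theorem 1.1 gives an affine $h$ with $\eta\circ H\leqq h$ on $D'$ and $h\leqq\alpha$ on $D$. By Theorem 2.2, $h=\eta\circ A$ for an affine majorant $A$ of $H$. Write the affine operator $A+(\alpha-h)e$ as $x\mapsto y+Tx$. It majorizes $H$ on $D$, and its composition with $\eta$ is the constant $\alpha$.

(a) ⇒ (b). Take $D'=D$, and let $G$ be constant with value in $\operatorname{cor}(Z_+)$. Then (2.5) gives statement (d) of Theorem 2.2, so (L) holds.

Next let $\xi\in Z_+^*$. Take $D=D'=X=Z$, $G(z)=z$ and $F(z)=-\langle\xi,z\rangle e$, so that $\alpha=0$. For a dual feasible point the linear functional $\eta\circ L-\xi$ is bounded above on $Z$, hence zero. □

**Remark 2.2.** The equality $\eta\circ\mathscr L=Z_+^*$ is condition (C) of [1] for the weight $\eta$, and it is asked there when (C) holds. Suppose that (L) holds, $\dim Z<\infty$, and $\mathscr L$ is a convex cone containing $0$. Then the equality holds if and only if, for each $\xi$ generating an extreme ray of $Z_+^*$, the set $\mathscr L$ contains an operator $z\mapsto\langle\xi,z\rangle e_\xi$ with $e_\xi\in Y_+\setminus\{0\}$.

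Sufficiency holds, for all positive weights at once, because the extreme rays generate $Z_+^*$. For necessity, let $\eta\circ L=\xi$. For $\zeta\in I$ we have $0\leqq\zeta\circ L\leqq\xi$, so $\zeta\circ L$ is a multiple of $\xi$. As $I$ separates the points of $Y$, the nonzero nonnegative operator $L$ vanishes on $\ker\xi$ and has the stated form.

## 3. KUHN-TUCKER-LAGRANGE CONDITION

For $x^*\in D$ put $D_*=\{l\in X^*\mid l(x^*)=\inf_Dl\}$. In the next theorem, superdifferentials refer to the domain $D'$.

**Theorem 3.1.** (Operator Kuhn-Tucker-Lagrange condition.) Let $\eta$ be positive, and assume (L) and Slater's condition. A point $x^*\in D$ is $\eta$-maximal for (P) if and only if there are $T\in\partial F(x^*)$ and $\xi\in Z_+^*$ such that

(a) $G(x^*)\geqq0$,

(b) $0\in\eta\circ T+\partial(\xi\circ G)(x^*)+D_*$,

(c) $\langle\xi,G(x^*)\rangle=0$.

*Proof.* Conditions (b) and (c) give $\langle\eta,T(x-x^*)\rangle\leqq0$ for every feasible $x$. Together with (a), this proves sufficiency.

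Let $x^*$ be $\eta$-maximal with value $\alpha$. Theorem 1.2 gives $\xi$ with $\eta\circ F+\xi\circ G\leqq\alpha$ on $D$, and (c) follows. Two applications of Theorem 1.1 give affine functions $h$ and $h_1$ with

$$h\leqq\alpha\ \text{ on }D,\qquad\eta\circ F\leqq h_1\leqq h-\xi\circ G\ \text{ on }D' .$$

At $x^*$ all these inequalities are equalities. Hence the linear parts of $h_1$, $h-h_1$ and $-h$ belong to $\partial(\eta\circ F)(x^*)$, $\partial(\xi\circ G)(x^*)$ and $D_*$, respectively. By Theorem 2.2 the first of them is $\eta\circ T$ with $T\in\partial F(x^*)$. □

Thus, under these assumptions, an $\eta$-maximal point remains $\eta$-maximal when $F$ is replaced by one of its supergradients.

The necessity of (L) was proved at a boundary point of the domain. One might hope that, for everywhere defined operators, the existence of one weight satisfying (L) would give (0.1) for all weights. We show that this is false. The counterexamples rest on one construction.

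Let $X$ be the space of finitely supported sequences $x=(x_0,x_1,\dots)$. Fix a $C^\infty$ function $\chi:R\to[0,1]$ which equals $1$ near $0$ and vanishes outside $[-\log2,\log2]$. For $j,n\geqq1$ put

$$g_j(x)=\sqrt{x_{j-1}^2+x_j^2}-\frac{x_{j-1}+x_j}{\sqrt2},\qquad\rho_n(x)=x_0\prod_{j=1}^n\chi\Big(\log\frac{x_j}{x_{j-1}}\Big),$$

with $\rho_n(x)=0$ unless $x_0,\dots,x_n>0$. The functions $g_j$ are sublinear and nonnegative. Given points $z_0=0,z_1,z_2,\dots$ in the unit ball of a Banach space $E$, put

$$q_n=M\sum_{j=1}^n4^jg_j,\qquad r_n=\sum_{k=1}^n\rho_k\,(z_k-z_{k-1}).$$

**Lemma 3.1.** There is a constant $M>0$, depending only on $\chi$, such that $q_n$ controls $r_n$ for every $n$.

*Proof.* Let $\|f\|\leqq1$. The function $q_n+f\circ r_n$ is continuous on $R^{n+1}$. It is smooth outside the subspaces $\{x_{j-1}=x_j=0\}$, which have codimension two. Every segment is a limit of segments avoiding these subspaces. So it suffices to show that the second derivative is nonnegative outside them, and by continuity we may take a point $x$ with no zero coordinate.

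If $x_0<0$, then $r_n$ vanishes near $x$. Let $x_0>0$, and let $m\in\{0,\dots,n\}$ be the largest index such that $\frac12\leqq x_j/x_{j-1}\leqq2$ for all $1\leqq j\leqq m$. For $k>m$ the function $\rho_k$ vanishes near $x$. Hence, near $x$,

$$f\circ r_n=x_0P(\theta_1,\dots,\theta_m),\qquad\theta_j=\log(x_j/x_{j-1}),$$

where

$$P(\theta)=Q(\chi(\theta_1),\dots,\chi(\theta_m)),\qquad Q(t)=\sum_{k=1}^mt_1\cdots t_k\,f(z_k-z_{k-1}).$$

The polynomial $Q$ is affine in each variable, and its values at the vertices of $[0,1]^m$ are among the numbers $f(z_k)$. So on this cube $Q$, its first partial derivatives and its second partial derivatives are bounded by $1$, $2$ and $4$. The partial derivatives $P_j$ and $P_{ij}$ are therefore bounded by a constant $C$ depending only on $\chi$.

Differentiate in a direction $u$, and put $\alpha_j=u_j/x_j$ and $\beta_j=\alpha_j-\alpha_{j-1}$. Then $\theta_j'=\beta_j$ and $\theta_j''=-\beta_j(\alpha_j+\alpha_{j-1})$. Consequently

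$$(f\circ r_n)''=x_0\Big[\sum_{i,j\leqq m}P_{ij}\beta_i\beta_j-\sum_{j\leqq m}P_j\beta_j(\alpha_j+\alpha_{j-1}-2\alpha_0)\Big].$$

Since $|\alpha_j-\alpha_0|\leqq\sum_{i\leqq m}|\beta_i|$ for $j\leqq m$, the Cauchy-Schwarz inequality gives

$$|(f\circ r_n)''|\leqq3Cx_0\Big(\sum_{j\leqq m}|\beta_j|\Big)^2\leqq3Cx_0\sum_{j\leqq m}2^j\beta_j^2 .$$

On the other hand, for $j\leqq m$,

$$g_j''=\frac{x_{j-1}^2x_j^2\,\beta_j^2}{(x_{j-1}^2+x_j^2)^{3/2}}\geqq\frac{x_j\beta_j^2}{6}\geqq\frac{2^{-j}x_0\beta_j^2}{6}.$$

The remaining $g_j''$ are nonnegative, so $M=18C$ suffices. □

For each $x\in X$ the sequences $q_n(x)$ and $r_n(x)$ are eventually constant. Denote their limits by $q(x)$ and $r(x)$, and put $\bar q=\sum_{n\geqq1}8^{-n}q_n$. Then $q$ controls $r$, and $\bar q$ is finite, sublinear and nonnegative.

Let $v_m\in X$ have coordinates $1$ at the places $0,\dots,m$ and $0$ elsewhere. For $m\geqq1$ and all sufficiently small $\lambda\geqq0$, independently of $m$, we have

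$$\rho_n(v_m+\lambda v_0)=\begin{cases}1+\lambda,&n\leqq m,\\0,&n>m,\end{cases}\qquad\bar q(v_m+\lambda v_0)\leqq M(\lambda^2+2^{-m}).\tag{3.1}$$

The estimate holds because at this point $g_1\leqq\lambda^2$, $g_{m+1}\leqq1$, and all other $g_j$ vanish.

**Theorem 3.2.** For a Banach space $Y\neq\{0\}$ the following statements are equivalent.

(a) $Y$ is reflexive.

(b) For every closed convex cone $Y_+$ which has nonempty interior and admits a uniformly positive functional, formula (0.1) holds for all $\eta\in Y_+^*\setminus\{0\}$, all concave operators $F$ defined on a whole vector space, and all $x^*$.

*Proof.* (a) ⇒ (b). This is the compactness case mentioned in the Introduction, and it follows quickly from Theorem 2.2. Let $\eta_0$ be uniformly positive, $l\in\partial(\eta\circ F)(x^*)$ and $l_0\in\partial(\eta_0\circ F)(x^*)$. There are $T_n\in\partial F(x^*)$ with $(\eta+\eta_0/n)\circ T_n=l+l_0/n$. Every $T\in\partial F(x^*)$ satisfies

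$$F(x^*+x)-F(x^*)\leqq Tx\leqq F(x^*)-F(x^*-x),\tag{3.2}$$

and order intervals are norm bounded. So $(T_n)$ has a pointwise weak limit $T$ along a free ultrafilter. Then $T\in\partial F(x^*)$ and $\eta\circ T=l$.

(b) ⇒ (a). Suppose that $Y$ is not reflexive. Write $Y=R\times R\times E$, where $E$ is not reflexive. By James [20] there are $\vartheta>0$, points $z_k$ in the unit ball of $E$, and functionals $f_n$ of norm at most one ($k,n\geqq1$) such that $f_n(z_k)=\vartheta$ for $n\leqq k$ and $f_n(z_k)=0$ for $n>k$.

Let $E_n$ be the closed span of $\{z_k-z_n\mid k\geqq n\}$, and let $d_n(z)=\operatorname{dist}(z,E_n)$. Then

$$\bigcap_n(z_n+E_n)=\emptyset.\tag{3.3}$$

Indeed, a common point $z$ would satisfy $f_n(z)=\vartheta$ for all $n$. It would also lie in the closed span of the $z_k$, on which $f_n\to0$ pointwise.

Define

$$Y_+=\{(s,t,z)\mid\|z\|\leqq t,\ \ d_n(z)\leqq8^ns\ \ \forall n\},\qquad\langle\eta,(s,t,z)\rangle=s .$$

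This cone is closed, $(1,1,0)$ is an interior point, and $s+t$ is uniformly positive.

The operator $F=-(\bar q,q,r):X\to Y$ is concave. To see this, let $\Delta$ denote a convex combination of two values of a map minus its value at the same combination of the arguments. By Lemma 3.1, and since $r-r_n$ takes values in $E_n$,

$$\|\Delta r\|\leqq\Delta q,\qquad d_n(\Delta r)\leqq\|\Delta r_n\|\leqq\Delta q_n\leqq8^n\Delta\bar q .$$

As $\bar q\geqq0$, we have $0\in\partial(\eta\circ F)(0)$. Suppose that $T\in\partial F(0)$ and $\eta\circ T=0$, and let $-U$ be the $E$-component of $T$. The relation $Tx-F(x)\in Y_+$ gives

$$d_n(r(x)-Ux)\leqq8^n\bar q(x).$$

Use this at $x=v_m+\lambda v_0$ and at $x=v_m$, with $m\geqq n$ and small $\lambda>0$. By (3.1), $r(v_m+\lambda v_0)=(1+\lambda)z_m$, and

$$\lambda\,d_n(z_n-Uv_0)=\lambda\,d_n(z_m-Uv_0)\leqq8^nM(\lambda^2+2^{1-m}).$$

Let $m\to\infty$, divide by $\lambda$, and let $\lambda\to0$. We obtain $Uv_0\in z_n+E_n$ for every $n$, contrary to (3.3). □

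The weight in this example is not positive. The failure also occurs for a positive weight.

**Theorem 3.3.** Let $Y=R\times c_0$ be ordered as in Remark 1.2. There are a positive $\eta$ and an everywhere defined concave $F:X\to Y$ such that $0$ maximizes $\eta\circ F$, but $\eta\circ T\neq0$ for every $T\in\partial F(0)$.

*Proof.* Index the coordinates of $c_0$ by the pairs $(n,\pm)$, $n\geqq1$. Put

$$\langle\zeta_{n\pm},(t,z)\rangle=t-z_{n\pm},\qquad\eta=\tfrac12\sum_n8^{-n}(\zeta_{n+}+\zeta_{n-}).$$

If $\eta$ vanishes at $(t,z)\in Y_+$, then all coordinates of $z$ equal $t$, so $(t,z)=0$. Thus $\eta$ is positive. Define

$$F=-\big(q,\ (q-q_n\pm\rho_n)_{n,\pm}\big).$$

At each point the second component is finitely supported. Apply Lemma 3.1 with $E=R$, $z_k=0$ for $k<n$ and $z_k=1$ for $k\geqq n$. It shows that $q_n\pm\rho_n$ are convex. Hence $q$ controls each function $q-q_n\pm\rho_n$, and $F$ is concave. Moreover $\eta\circ F=-\bar q$, which is maximal at $0$.

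Suppose that $T\in\partial F(0)$ and $\eta\circ T=0$. Then

$$0\leqq\langle\zeta_{n\pm},Tx-F(x)\rangle\leqq2\cdot8^n\bar q(x).$$

With $\delta_n=\frac12(\zeta_{n-}-\zeta_{n+})$ this gives $|\rho_n(x)+\langle\delta_n,Tx\rangle|\leqq8^n\bar q(x)$. Using (3.1) as in the preceding proof, we get $\langle\delta_n,Tv_0\rangle=-1$ for all $n$. But $\langle\delta_n,(t,z)\rangle=\frac12(z_{n+}-z_{n-})\to0$ for every $(t,z)\in Y$, a contradiction. □

**Remark 3.1.** If (0.1) is required only at core points of the domain, (L) is no longer necessary. For example, let $\eta$ be the integral on $L^\infty[0,1]$. Theorem 2.2 gives supergradients with values in $L^1[0,1]$, and (3.2), applied to small multiples of $x$, puts their values in $L^\infty[0,1]$. We do not characterize the pairs $(Y,\eta)$ having this weaker property.
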